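\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\bA}{\mathbb A}
\newcommand{\fm}{\mathfrak m}
\newcommand{\LK}{L^{2,K}}
\newcommand{\ip}[2]{(#1,#2)_K}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}

\title{An exact existence criterion for saddle points of discounted
time-homogeneous zero-sum linear quadratic games with Markov chains and
fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

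\begin{document}
\maketitle

\begin{abstract}
We study open-loop saddle points of an infinite horizon zero-sum linear
quadratic game driven by a Brownian motion, a Markov chain and an additive
fractional Brownian motion with Hurst index $H\in(0,1)$. The main result
concerns discounted games whose coefficients depend only on the current regime
and whose uncontrolled dynamics are mean-square stable after discounting. With
no sign or invertibility assumption on the weights, we give a
finite-dimensional necessary and sufficient condition for a saddle point to
exist at a given initial state, and we construct one when it holds. The
condition is the same for all $H\ne\frac12$ and can be strictly stronger than
the condition for $H=\frac12$. It implies existence for every independent
continuous noise with polynomially bounded second moments. For existence at all
initial states and regimes it reduces to convexity--concavity, coupled
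algebraic Riccati equations and a rank condition. For bounded random
coefficients, under stability and integrability assumptions, we prove a
variational characterization that corrects and extends a theorem of Liu, Fan
and Li. In that generality existence can depend on $H$ through an arbitrary
threshold.
\end{abstract}

\section{Introduction}

In a zero-sum linear quadratic (LQ) game, two players steer one linear system.
The first minimizes a quadratic functional and the second maximizes it. The
functional is indefinite by nature, so a saddle point need not exist, and a
basic problem is to decide from the coefficients whether it does.

For Brownian noise, open-loop saddle points are characterized by a
convexity--concavity condition and a constrained forward-backward stochastic
differential equation (FBSDE); see \cite{MY,SY14}, and \cite{SYZ,LSY} for
infinite horizons. Existence is known under uniform convexity--concavity
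\cite{Sun}, also with regime switching \cite{WLZgame} and with jumps, random
coefficients and constraints \cite{TLX}. Feedback strategies for scalar systems
with non-Markovian switching are constructed in \cite{ZX}. Without uniformity,
existence in finite horizon is equivalent to boundedness of the saddle points
of regularized games \cite{SWW}. For one player in infinite horizon,
solvability at all initial states is equivalent to the existence of a
stabilizing solution of algebraic Riccati equations \cite{SY18,WLZ}; see
\cite{DWXZ} for closed-loop solvability with state jumps. The closest work on
games is that of Wu, Li, Xiong and Zhang \cite{WLXZ}. For stabilizable
regime-switching systems they reduce open-loop existence to the solvability of
a constrained FBSDE, and they obtain feedback representations from coupled
Riccati equations.

The increments of a fractional Brownian motion (fBm) with $H\neq\frac12$ can be
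partly predicted from its past. Kleptsyna, Le Breton and Viot \cite{KLV} and
Duncan and Pasik-Duncan \cite{DPD} showed that optimal controls then contain a
prediction term, and Duncan \cite{Dun} did the same for games. These papers
assume invertible control weights. A dynamic programming approach for systems
driven by both Brownian motion and fBm is developed in \cite{HHL}.

Liu, Fan and Li \cite{LFL} introduced the infinite horizon game with both a
Markov chain and an fBm, for $H>\frac12$. Their Theorem 6.1 says that a control
is a saddle point exactly when it satisfies a stationarity condition, provided
that their Assumption D holds and that an adjoint equation with a term
$r\,dB^H$ is solvable. Assumption D requires the control weight to be positive
definite and the maximizer's block of it to be negative semidefinite, so it
cannot be met. If the first requirement is dropped, the remaining ones force
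the state weight and the cross weight to vanish. Moreover, when the state
weight is nonzero, that adjoint equation can select a control which is not a
saddle point (Example 1 below). We therefore use no result of \cite{LFL}. We
prove a corrected characterization and then determine when its equations can be
solved. The contributions are as follows.

\begin{itemize}
\item For bounded random coefficients and all $H\in(0,1)$, under the stability
and integrability Assumption A, the correct adjoint equation is always uniquely
solvable. It characterizes saddle points with no sign assumption on the weights
(Theorem \ref{thm:var}). This part adapts known Hilbert space arguments.

\item The main result is Theorem \ref{thm:main}. It assumes that the cost is
discounted, the coefficients depend only on the regime, and the discounted
uncontrolled system is stable (Assumption B). It gives a finite-dimensional
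necessary and sufficient condition for existence at a \emph{given} initial
state. The weights may be singular, and the Riccati equations need not be
solvable.

\item The condition is the same for all $H\ne\frac12$. Under Assumption B, a
saddle point at a deterministic initial state for one such $H$ yields a saddle
point for every independent continuous noise with polynomially bounded second
moments. Brownian noise lacks this property (Example 2), and the property fails
for time-dependent coefficients (Example 3).

\item Under Assumption B, existence at all initial states and regimes is
equivalent to convexity--concavity, a stabilizing Riccati solution and, for
$H\neq\frac12$, an explicit rank condition. In this case we describe all saddle
points (Corollary \ref{cor:ric}).
\end{itemize}

The main difficulty is necessity, because a single saddle point supplies
neither a Riccati solution nor a feedback law. We condition it on the fBm and
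the current regime, and apply a second moment identity to the remainder. Since
the fBm is not a semimartingale, the conditional means must move in a
controlled invariant subspace that contains the noise directions. A
completeness property of the Volterra kernel of the fBm then locates this
subspace. Semidefinite programs for second moments are familiar in LQ control
\cite{YZZ}, and controlled invariant subspaces come from geometric control
theory \cite{Won}. To our knowledge, the criterion and its independence of $H$
are new.

Section 2 fixes the notation. Sections 3 and 4 treat the forward and backward
equations, and Section 5 decides the solvability of the coupled system.
Section 6 contains the results on the game and the examples. Section 7
concludes.

\section{Preliminaries and notations}

We write $X^T$, $X^\dagger$ and $\Ran X$ for the transpose, pseudoinverse and
range of a matrix. Fix $t_0\ge0$, $K\in\R$ and
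$i\in\mathbb S=\{1,\dots,m_0\}$. Let $W$ be a $d$-dimensional Brownian motion.
Let $\alpha$ be an independent Markov chain on $\mathbb S$ with generator
$(q_{jl})$, equal to $i$ up to time $t_0$. We write $j\to l$ if $l\ne j$ and
$q_{jl}>0$, and we put $\chi_j(t)=1_{\{\alpha(t)=j\}}$. The process $N_{jl}$
counts the jumps from $j$ to $l$, and
$M_{jl}=N_{jl}-\int_{t_0}^\cdot q_{jl}\chi_j\,ds$.

A \emph{noise} is a continuous $\R^{d_0}$-valued process $Z$, independent of
$(W,\alpha)$, such that $E|Z(t)|^2$ is bounded by a polynomial in $t$. Let
$\mathbb F^Z$ and $\mathbb F$ be the usual augmentations of the filtrations of
$Z$ and of $(W,\alpha,Z)$. By independence, a square integrable
$\mathbb F^Z$-martingale is an $\mathbb F$-martingale, is orthogonal to $W$,
and has no common jumps with $\alpha$.

The main case is $Z=B^H$, an fBm with independent components and $H\in(0,1)$.
We use three standard facts about it.
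\begin{itemize}
\item There is a Brownian motion $V$ generating $\mathbb F^Z$ such that
$B^H(t)=\int_0^tk_H(t,s)\,dV(s)$. With $\beta=H-\frac12$ and a constant $c_H>0$,
\begin{equation}\label{kernel}
k_H(t,s)=c_H\Big[(t/s)^\beta(t-s)^\beta
-\beta s^{-\beta}\int_s^tv^{\beta-1}(v-s)^\beta dv\Big];
\end{equation}
see \cite{NVV}. For $H=\frac12$ we have $V=B^H$.
\item Consequently every square integrable $\mathbb F$-martingale is a constant
plus stochastic integrals with respect to $W$, $V$ and the $M_{jl}$.
\item For $H\ne\frac12$, a scalar fBm is not a semimartingale \cite{Rog}.
\end{itemize}

The space $\LK$ consists of the progressively measurable processes with finite
norm $\|\cdot\|$ for the inner product
\[
\ip fg=E\int_{t_0}^\infty e^{2Ks}\langle f(s),g(s)\rangle\,ds .
\]
Stochastic integrands are always taken in their predictable versions. Given
$\xi\in L^2(\F_{t_0};\R^n)$ and a control $u=(u_1,u_2)\in\LK$ with values in
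$\R^m=\R^{m_1}\times\R^{m_2}$, the state and the cost are
\begin{gather}
dx=(Ax+Bu)\,dt+\sum_{k=1}^d(C_kx+D_ku)\,dW_k+G\,dZ,\qquad x(t_0)=\xi,
\label{state}\\
J(u)=\frac12E\int_{t_0}^\infty e^{2Kt}
\big[\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle\big]dt .
\label{cost}
\end{gather}
For $Z=B^H$ this is the model of \cite{LFL}. A control $u^*$ is a
\emph{saddle point} if
\[
J(u_1^*,u_2)\le J(u_1^*,u_2^*)\le J(u_1,u_2^*)
\qquad\text{for all }u_1,u_2\in\LK .
\]
We write $J^0$ for the cost with $\xi=0$ and $G=0$.

\section{Infinite horizon SDE}

We work with two sets of hypotheses.

\medskip\noindent\textbf{Assumption A.}
(i) The coefficients $A,B,C_k,D_k,Q,S,R$ are bounded and progressively
measurable, and $Q,R$ are symmetric.

\noindent(ii) For $b,\sigma_k\in\LK$ and $x(t_0)\in L^2(\F_{t_0})$, the
solution of
\begin{equation}\label{lin}
dx=(Ax+b)\,dt+\sum_k(C_kx+\sigma_k)\,dW_k
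\end{equation}
satisfies $\|x\|^2\le c\,(E|x(t_0)|^2+\|b\|^2+\|\sigma\|^2)$ with a fixed
constant $c$.

\noindent(iii) The integral $\int_{t_0}^\cdot G\,dZ$ is defined, in any chosen
sense, as a continuous adapted process. The solution of \eqref{state} with
$\xi=0$ and $u=0$ lies in $\LK$.

\medskip
Subtracting $\int G\,dZ$ turns \eqref{state} into a linear It\^o equation, so
it has a unique solution. Under Assumption A this solution is in $\LK$ and $J$
is finite. Part (ii) follows from It\^o's formula if
$2KI+A+A^T+\sum_kC_k^TC_k$ is uniformly negative definite. In particular it
holds under the restriction on $K$ in \cite[Section 6]{LFL}.

\medskip\noindent\textbf{Assumption B.}
(i) $K<0$, and all coefficients depend only on the regime:
$A(t)=A_{\alpha(t)}$, $C_k(t)=C_{\alpha(t)k}$, $G(t)=G_{\alpha(t)}$, and so on.
The matrices $Q_j,R_j$ are symmetric.

\noindent(ii) For every initial regime and every deterministic initial state,
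the solution of \eqref{lin} with $b=\sigma=0$ is in $\LK$.

\noindent(iii) Every regime is accessible from $i$.

\medskip
Part (iii) is no restriction, since inaccessible regimes can be deleted. We use
it only in Lemma \ref{lem:viable} and in the necessity parts of Theorem
\ref{thm:fbsde} and Lemma \ref{lem:lmi}. Under Assumption B, the integral
$\int G_\alpha\,dZ$ is a finite sum of increments of $Z$ on every bounded
interval.

We need a stability lemma in which the state space varies with the regime. Let
$\cL_j$ be subspaces of a Euclidean space. Let
$\hat a_j,\hat c_{jk}:\cL_j\to\cL_j$ and, for $j\to l$,
$\hat e_{jl}:\cL_j\to\cL_l$ be linear. Consider
\begin{equation}\label{delta}
\begin{aligned}
d\delta={}&(\hat a_\alpha\delta+b_\alpha)\,dt
+\sum_k(\hat c_{\alpha k}\delta+\sigma_{\alpha k})\,dW_k\\
&+\sum_{j\to l}(\hat e_{jl}\delta-\delta+\varphi_{jl})\,dN_{jl}
+\gamma_\alpha\,dZ+\lambda_\alpha\,d\fm .
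\end{aligned}
\end{equation}
We call $(\hat a,\hat c,\hat e)$ \emph{stable} if, when
$b,\sigma,\varphi,\gamma,\lambda$ vanish, the solution started in any regime
$j$ at any point of $\cL_j$ is in $\LK$.

\begin{lemma}\label{lem:sde}
Let $K<0$ and let $(\hat a,\hat c,\hat e)$ be stable. Let
$b_j,\sigma_{jk}\in\LK$ take values in $\cL_j$, let $\varphi_{jl}\in\LK$ take
values in $\cL_l$, and let $\gamma_j,\lambda_j$ be matrices with range in
$\cL_j$. Let $\fm$ be an $\mathbb F^Z$-martingale with
$E\int_{t_0}^\infty e^{2Kt}d[\fm]<\infty$, and let
$\delta(t_0)\in L^2(\F_{t_0};\cL_i)$. Then \eqref{delta} has a unique solution
with $\delta(t)\in\cL_{\alpha(t)}$, and $\delta\in\LK$. Moreover, Assumption B
implies Assumption A for every noise.
\end{lemma}

\begin{proof}
We have $Z\in\LK$ and
$d(\gamma_\alpha Z)=\gamma_\alpha dZ+\sum_{j\to l}(\gamma_l-\gamma_j)Z\,dN_{jl}$.
Thus $\delta-\gamma_\alpha Z$ satisfies an equation of the same kind without
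the $dZ$ term, and we may take $\gamma=0$. Between jumps of $\alpha$ the
equation is a linear SDE in $\cL_j$, and a jump $j\to l$ sends $\delta$ to
$\hat e_{jl}\delta+\varphi_{jl}\in\cL_l$. This gives a unique solution. It is
square integrable on bounded intervals by Gronwall's inequality.

For $w\in\cL_j$ let $v_j(w)=E\int_0^\infty e^{2Kt}|\delta^w(t)|^2dt$, where
$\delta^w$ is the unforced solution started from $(w,j)$ at time $0$. This is a
nonnegative quadratic form. If $\mathcal G$ is the generator of the unforced
system, the Markov property gives $(2K+\mathcal G)v=-|w|^2$. Apply It\^o's
formula to $e^{2Kt}v_{\alpha(t)}(\delta(t))$ and Young's inequality to the
cross terms. For a constant $c$ independent of $T$,
\[
E\int_{t_0}^Te^{2Kt}|\delta|^2dt\le c\Big(E|\delta(t_0)|^2+\|b\|^2
+\|\sigma\|^2+\|\varphi\|^2+E\int_{t_0}^\infty e^{2Kt}d[\fm]\Big).
\]
Hence $\delta\in\LK$. For the last assertion take $\cL_j=\R^n$,
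$\hat a_j=A_j$, $\hat c_{jk}=C_{jk}$ and $\hat e_{jl}=I$.
\end{proof}

\section{Infinite horizon BSDE}

For $h\in\LK$ consider the backward equation (BSDE)
\begin{equation}\label{bsde}
dy=-\Big[(2KI+A^T)y+\sum_kC_k^Tz_k+h\Big]dt+\sum_kz_k\,dW_k+dM .
\end{equation}
A solution consists of $y,z\in\LK$ and a martingale $M$ orthogonal to $W$, with
$M(t_0)=0$ and $E\int_{t_0}^\infty e^{2Kt}d[M]<\infty$. For $Z=B^H$ we have
$dM=r\,dV+\sum_{j\to l}f_{jl}\,dM_{jl}$. Thus the equation is driven by the
innovation $V$, whereas the adjoint equation of \cite{LFL} is driven by $B^H$.

\begin{theorem}\label{thm:bsde}
Under Assumption A, equation \eqref{bsde} has a unique solution. If
$x^{b,\sigma}$ solves \eqref{lin} with $x(t_0)=0$, then
\begin{equation}\label{dual}
\ip h{x^{b,\sigma}}=\ip yb+\ip z\sigma .
\end{equation}
\end{theorem}

\begin{proof}
For any solution, It\^o's formula for $e^{2Kt}\langle x^{b,\sigma},y\rangle$
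gives \eqref{dual}. Indeed, the expected boundary term is integrable in time,
so it tends to zero along a sequence. Identity \eqref{dual} determines $(y,z)$,
and hence $M$.

For existence, define $(y,z)\in\LK$ by \eqref{dual}, using Assumption A(ii) and
the Riesz theorem. Put $h'=h+(A^T+(K+1)I)y+\sum_kC_k^Tz_k$. Given
$b,\sigma\in\LK$, let $X\in\LK$ solve
\[
dX=(-(K+1)X+b)\,dt+\sum_k\sigma_k\,dW_k,\qquad X(t_0)=0 .
\]
Then $X$ solves \eqref{lin} with data $b-(A+(K+1)I)X$ and $\sigma_k-C_kX$.
Therefore $\ip{h'}X=\ip yb+\ip z\sigma$. Now define
\[
e^{Kt}\hat y(t)=E\Big[\int_t^\infty e^{-(s-t)}e^{Ks}h'(s)\,ds\,\Big|\,\F_t\Big].
\]
By Jensen's inequality $\hat y\in\LK$. The Kunita--Watanabe decomposition gives
\[
d\hat y=-[(K-1)\hat y+h']\,dt+\sum_k\hat z_k\,dW_k+dM
\]
with $M$ orthogonal to $W$. It\^o's formula for $e^{2Kt}|\hat y|^2$ shows that
$\hat z\in\LK$ and $E\int e^{2Kt}d[M]<\infty$. It\^o's formula for
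$e^{2Kt}\langle X,\hat y\rangle$ gives
$\ip{h'}X=\ip{\hat y}b+\ip{\hat z}\sigma$. Hence $(\hat y,\hat z)=(y,z)$, and
the last display is \eqref{bsde}.
\end{proof}

The next lemma gives the prediction term of \cite{KLV,DPD} in the form that we
need.

\begin{lemma}\label{lem:pred}
Let $K<0$. Let $\bA$ be a linear map of a finite-dimensional space $\cW$ whose
eigenvalues have positive real parts, and let $g:\R^{d_0}\to\cW$ be linear.
Then
\begin{equation}\label{pred}
\nu(t)=-\int_0^\infty\bA e^{-\bA r}g\,E\big[Z(t+r)-Z(t)\mid\F^Z_t\big]\,dr
\end{equation}
belongs to $\LK$ and satisfies $d\nu=\bA\nu\,dt+g\,dZ+d\fm$. Here $\fm$ is a
$\cW$-valued $\mathbb F^Z$-martingale with
$E\int_{t_0}^\infty e^{2Kt}d[\fm]<\infty$. If $Z=B^H$, then
\begin{equation}\label{Xi}
d\fm=-\Xi(t)\,dV,\qquad
\Xi(t)=\int_0^\infty\bA e^{-\bA r}g\,k_H(t+r,t)\,dr .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y(t)=E[\int_0^\infty\bA e^{-\bA s}gZ(s)\,ds\mid\F_t^Z]$, a square
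integrable martingale. Then
\[
\nu(t)=gZ(t)-e^{\bA t}\Big(Y(t)-\int_0^t\bA e^{-\bA s}gZ(s)\,ds\Big).
\]
This gives the equation with $d\fm=-e^{\bA t}dY$. By \eqref{pred},
$E|\nu(t)|^2$ grows at most polynomially. By the equation, so does
$E|\fm(t)-\fm(t_0)|^2$. Since $K<0$, both integrability claims follow. For
$Z=B^H$, the stochastic Fubini theorem gives
$dY=(\int_t^\infty\bA e^{-\bA s}g\,k_H(s,t)\,ds)\,dV$, which is \eqref{Xi}.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $H\ne\frac12$. Let $\phi:[0,\infty)\to\R$ be continuous with
$|\phi(r)|\le ce^{-\varepsilon r}$ for some $\varepsilon>0$. If
$\int_0^\infty\phi(r)k_H(t+r,t)\,dr=0$ for an unbounded set of $t>0$, then
$\phi=0$.
\end{lemma}

\begin{proof}
A change of variables and an integration by parts in \eqref{kernel} give
$k_H(t+r,t)=c_Hr^\beta\kappa(r/t)$, where
\[
\kappa(a)=1+\beta\int_0^1\big((1+av)^\beta-1\big)v^{\beta-1}dv .
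\]
Taylor's formula for $(1+av)^\beta$ yields, for all $a\ge0$ and all integers
$p\ge0$,
\[
\Big|\kappa(a)-\sum_{s=0}^p\kappa_sa^s\Big|\le|\kappa_{p+1}|a^{p+1},
\qquad \kappa_s=\frac{\beta}{\beta+s}\binom\beta s .
\]
No $\kappa_s$ vanishes, because $0<|\beta|<\frac12$. Put
$I_s=\int_0^\infty\phi(r)r^{\beta+s}dr$. Along the given set of $t$ we have
$\sum_{s\le p}\kappa_sI_st^{-s}=O(t^{-p-1})$ for every $p$. By induction, all
$I_s$ are zero. The Laplace transform of $r^\beta\phi(r)$ is analytic in the
half-plane $\operatorname{Re}>-\varepsilon$, and all its derivatives vanish at
the origin. Hence $\phi=0$.
\end{proof}

\noindent\textit{Remark}: For $H=\frac12$ the kernel is constant and the
hypothesis says only that $\int\phi=0$.

\section{Infinite horizon FBSDE}

The \emph{optimality system} consists of \eqref{state}, equation \eqref{bsde}
with $h=Qx+S^Tu$, and the constraint
\begin{equation}\label{stat}
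B^Ty+\sum_kD_k^Tz_k+Sx+Ru=0\qquad dt\otimes dP\text{-a.e.}
\end{equation}
The control $u\in\LK$ is one of the unknowns. It cannot be eliminated, since
$R$ may be singular. Assumption B is in force throughout this section.

Collect the unknowns in
$\theta=(x,y,u,z,f)\in\mathbb E=\R^{n}\times\R^n\times\R^m\times\R^{nd}\times\R^{nm_0}$.
Here $f_l$ is the jump of $y$ if the chain jumps to $l$. Define linear maps on
$\mathbb E$ by
\begin{gather*}
\pi\theta=\binom xy,\qquad c_{jk}\theta=\binom{C_{jk}x+D_{jk}u}{z_k},
\qquad e_l\theta=\binom x{y+f_l},\\
a_j\theta=\binom{A_jx+B_ju}
{-(2KI+A_j^T)y-\sum_kC_{jk}^Tz_k-Q_jx-S_j^Tu-\sum_{l\ne j}q_{jl}f_l},\\
o_j\theta=B_j^Ty+\sum_kD_{jk}^Tz_k+S_jx+R_ju .
\end{gather*}
Put $\bar G_j=\binom{G_j}0$. We consider the system with forcing $d\Phi$,
\begin{equation}\label{ham}
d\zeta=a_\alpha\theta\,dt+\sum_kc_{\alpha k}\theta\,dW_k
+\sum_{j\to l}(e_l-\pi)\theta\,dN_{jl}+d\Phi,\qquad
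\zeta=\pi\theta,\quad o_\alpha\theta=0 .
\end{equation}
A solution is a process $\theta\in\LK$ for which $\zeta$ has a c\`adl\`ag
version with square integrable initial value.

For $Z=B^H$, martingale representation turns a solution of the optimality
system into a solution of \eqref{ham} with
\begin{equation}\label{force}
d\Phi=\bar G_\alpha\,dB^H+\tbinom0r\,dV,\qquad r\in\LK .
\end{equation}
Conversely, let $Z$ be any noise and let $\fm$ be as in Lemma \ref{lem:sde}.
For any matrices $r_j$, a solution of \eqref{ham} with $x(t_0)=\xi$ and
$d\Phi=\bar G_\alpha dZ+\binom0{r_\alpha}d\fm$ solves the optimality system.
The martingale in \eqref{bsde} is then
$dM=r_\alpha d\fm+\sum_{j\to l}f_l\,dM_{jl}$.

\subsection{The system without forcing}

For a tuple $U=(U_j)$ of symmetric matrices on $\mathbb E$, put
\[
\Lambda_j(U)=(2K+q_{jj})\pi U_j\pi^T+a_jU_j\pi^T+\pi U_ja_j^T
+\sum_kc_{jk}U_jc_{jk}^T+\sum_{l\ne j}q_{lj}e_jU_le_j^T .
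\]
Define
\begin{equation}\label{cone}
\begin{gathered}
\mathcal C=\{U:\ U_j\ge0,\ o_jU_j=0,\ \Lambda_j(U)\le0\text{ for all }j\},\\
\cL_j=\sum_{U\in\mathcal C}\Ran\Lambda_j(U)\subset\R^{2n},\qquad
\cX_j=\{x:(x,y)\in\cL_j\text{ for some }y\}.
\end{gathered}
\end{equation}
The set $\mathcal C$ is a convex cone, and ranges add when negative
semidefinite matrices are added. Hence a single $U^\circ\in\mathcal C$
satisfies $\Ran\Lambda_j(U^\circ)=\cL_j$ for all $j$.

\begin{lemma}\label{lem:moment}
Let $Z=B^H$ and $t_1\ge t_0$. Let $\theta$ solve \eqref{ham} on $[t_1,\infty)$
with
\[
d\Phi=b_\alpha dt+\sum_k\sigma_{\alpha k}dW_k
+\sum_{j\to l}\varphi_{jl}\,dN_{jl}+\rho\,dV .
\]
Here $\rho$ is $\mathbb F$-predictable, $b_j,\sigma_{jk},\varphi_{jl}$ are
$\mathbb F^Z$-predictable, and all are square integrable on
$[t_1,T]\times\Omega$ for every $T$. Suppose that either $b,\sigma,\varphi$
vanish, or $E[\chi_j(t)\theta(t)\mid\F_t^Z]=0$ for all $j$ and a.e.\ $t$. Then
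$\zeta(t_1)\in\cL_{\alpha(t_1)}$ a.s. Moreover, a.e.\ on $\{\alpha=j\}$,
\[
\Ran\rho\subset\cL_j,\qquad\sigma_{jk}\in\cL_j,\qquad
\varphi_{jl}\in\cL_l\quad(j\to l).
\]
\end{lemma}

\begin{proof}
Let $U_j(T)=E\int_{t_1}^Te^{2Kt}\chi_j\theta\theta^Tdt$ and
$Y_j(t)=e^{2Kt}E[\chi_j(t)\zeta(t)\zeta(t)^T]$. Apply It\^o's formula to
$e^{2Kt}\chi_j\zeta\zeta^T$. By hypothesis, the cross terms between $\theta$
and $b,\sigma,\varphi$ have mean zero. Thus
\[
Y_j(T)=Y_j(t_1)+\Lambda_j(U(T))+E\int_{t_1}^Te^{2Kt}
\Big[\chi_j\Big(\rho\rho^T+\sum_k\sigma_{jk}\sigma_{jk}^T\Big)
+\sum_{l\ne j}q_{lj}\chi_l\varphi_{lj}\varphi_{lj}^T\Big]dt .
\]
Since $\zeta\in\LK$, all $Y_j(T)$ tend to zero along some sequence
$T\to\infty$. Therefore $-\Lambda_j(U(\infty))$ is the sum of $Y_j(t_1)$ and
the integral over $[t_1,\infty)$. In particular $U(\infty)\in\mathcal C$. Every
summand is positive semidefinite, so its quadratic form vanishes on
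$\cL_j^\perp$. This proves all the assertions.
\end{proof}

\begin{lemma}\label{lem:feedback}
There are linear maps $F_j:\cL_j\to\mathbb E$ with $\pi F_j=I$ and $o_jF_j=0$
such that $a_jF_j$ and $c_{jk}F_j$ map into $\cL_j$, and $e_lF_j$ maps into
$\cL_l$ for $j\to l$. They can be chosen so that $(a_jF_j,c_{jk}F_j,e_lF_j)$ is
stable.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $U\in\mathcal C$, $X_j=\pi U_j\pi^T$ and
$F_j=U_j\pi^TX_j^\dagger$. Then $o_jF_j=0$, and $\pi F_j=I$ on $\Ran X_j$. If
$w\in\ker X_j$, then $U_j\pi^Tw=0$, so
\[
0\ge w^T\Lambda_j(U)w=\sum_k|U_j^{1/2}c_{jk}^Tw|^2
+\sum_{l\ne j}q_{lj}|U_l^{1/2}e_j^Tw|^2 .
\]
All these terms vanish, and $\Lambda_j(U)w=0$ because $\Lambda_j(U)\le0$. This
last equation now reads $\pi U_ja_j^Tw=0$. We conclude that the ranges of
$\Lambda_j(U)$, $a_jF_j$, $c_{jk}F_j$ and, for $l\to j$, $e_jF_l$ are all
contained in $\Ran X_j$.

\emph{Step 2.} Take $U=U^\circ$ and put $\Sigma=-\Lambda(U^\circ)$. By Step 1,
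the feedback $\theta=F_\alpha\zeta$ in \eqref{ham} with $\Phi=0$ defines a
linear system on the spaces $\Ran X_j$. Its discounted second moments
$Y=(Y_j)$ obey
\[
\dot Y=\Lambda^FY,\qquad\Lambda^FY:=\Lambda\big((F_jY_jF_j^T)_j\big).
\]
Hence $e^{t\Lambda^F}$ preserves the positive semidefinite tuples with
$\Ran Y_j\subset\Ran X_j$.

The Schur complement $\Delta_j=U_j-F_jX_jF_j^T$ is positive semidefinite and
satisfies $\pi\Delta_j=0$. Thus $\Lambda(\Delta)\ge0$ and
$\Lambda^FX\le-\Sigma$. It follows that
\[
0\le\int_0^Te^{t\Lambda^F}\Sigma\,dt\le X-e^{T\Lambda^F}X\le X .
\]
The entries of $e^{t\Lambda^F}\Sigma$ are therefore integrable exponential
polynomials, so they decay exponentially.

\emph{Step 3.} Put $X'=\int_0^\infty e^{t\Lambda^F}\Sigma\,dt$ and
$X''=\int_0^\infty te^{t\Lambda^F}\Sigma\,dt$. Then $\Lambda^FX'=-\Sigma$ and
$\Lambda^FX''=-X'$. So $U'=(F_jX_j'F_j^T)_j$ and $U''=(F_jX_j''F_j^T)_j$ belong
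to $\mathcal C$. From $U''$ we get $\Ran X_j'\subset\cL_j$. Step 1 applied to
$U'$ gives $\cL_j=\Ran\Sigma_j\subset\Ran X'_j$. The feedback attached to $U'$
agrees with $F_j$ on $\Ran X_j'=\cL_j$, so Step 1 also gives the required
invariance. Finally, for $w\in\cL_j$ we have $ww^T\le c\Sigma_j$ for some $c$.
Stability then follows from Step 2.
\end{proof}

\noindent\textit{Remark}: By these two lemmas, $\cL_j$ is exactly the set of
initial values of solutions of \eqref{ham} with $\Phi=0$ started in regime $j$.

\subsection{The system with noise}

Let $\mathcal Y=\bigoplus_j\R^{2n}/\cL_j$, and write $[\zeta]_j$ for the class
of $\zeta$ modulo $\cL_j$. For $w,w'\in\mathcal Y$ write $w\leadsto w'$ if
there are $\theta_j\in\mathbb E$ such that, for all $j$, $k$ and $j\to l$,
\begin{equation}\label{rel}
[\pi\theta_j]_j=w_j,\quad o_j\theta_j=0,\quad[a_j\theta_j]_j=w_j',\quad
c_{jk}\theta_j\in\cL_j,\quad[e_l\theta_j]_l=w_l .
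\end{equation}
A subspace $\cW\subset\mathcal Y$ is \emph{viable} if each $w\in\cW$ has some
$w'\in\cW$ with $w\leadsto w'$. Since \eqref{rel} is linear, we can then choose
linear maps $\bA:\cW\to\cW$ and $\Psi_j:\cW\to\mathbb E$ such that \eqref{rel}
holds with $w'=\bA w$ and $\theta_j=\Psi_jw$. We call $(\bA,\Psi)$ a
\emph{realization} of $\cW$.

Following the invariant subspace algorithm \cite{Won}, put
\begin{equation}\label{alg}
\cW_0=\bigoplus_j(\cX_j\times\R^n)/\cL_j,\qquad
\cW_{p+1}=\{w\in\cW_p:\ w\leadsto w'\text{ for some }w'\in\cW_p\}.
\end{equation}
The sequence is constant after at most $2nm_0$ steps. Its limit $\cW_*$ is the
largest viable subspace of $\cW_0$. The noise enters through the linear map
\[
g:\R^{d_0}\to\mathcal Y,\qquad gv=([\bar G_jv]_j)_j .
\]
None of $\cL_j$, $\cX_j$, $\cW_*$ and $g$ depends on $Z$.

\begin{lemma}\label{lem:lift}
Let $\cW$ be viable, with realization $(\bA,\Psi)$.

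\noindent{\rm(i)} Every eigenvalue of $\bA$ has real part at least $-K>0$.

\noindent{\rm(ii)} Suppose $\Ran g\subset\cW$, and let $\nu,\fm$ be given by
Lemma \ref{lem:pred}. Let $\iota_j:\cW\to\R^{2n}$ be linear with
$[\iota_jw]_j=w_j$, and let $\zeta_0\in L^2(\F_{t_0})$ satisfy
$[\zeta_0]_i=\nu_i(t_0)$. Then \eqref{ham} with
$d\Phi=\bar G_\alpha dZ+\iota_\alpha d\fm$ has a solution such that
$\zeta(t_0)=\zeta_0$, $[\zeta]_\alpha=\nu_\alpha$ and
\begin{equation}\label{law}
\theta=F_\alpha(\zeta-\pi\Psi_\alpha\nu)+\Psi_\alpha\nu .
\end{equation}
\end{lemma}

\begin{proof}
We first give the construction for (ii), taking $\nu$ and $\fm$ as given. Let
$\delta$ solve \eqref{delta} with the stable coefficients of Lemma
\ref{lem:feedback}, with $\delta(t_0)=\zeta_0-\pi\Psi_i\nu(t_0)$, and with
\begin{gather*}
b_j=(a_j\Psi_j-\pi\Psi_j\bA)\nu,\qquad\sigma_{jk}=c_{jk}\Psi_j\nu,\qquad
\varphi_{jl}=(e_l\Psi_j-\pi\Psi_l)\nu,\\
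\gamma_j=\bar G_j-\pi\Psi_jg,\qquad\lambda_j=\iota_j-\pi\Psi_j .
\end{gather*}
By \eqref{rel}, these data take values in the subspaces required in Lemma
\ref{lem:sde}. Hence $\delta\in\LK$ and $\delta(t)\in\cL_{\alpha(t)}$. Also
\[
d(\pi\Psi_\alpha\nu)=\pi\Psi_\alpha(\bA\nu\,dt+g\,dZ+d\fm)
+\sum_{j\to l}\pi(\Psi_l-\Psi_j)\nu\,dN_{jl}.
\]
Adding the two equations shows that $\zeta=\delta+\pi\Psi_\alpha\nu$ and
$\theta=F_\alpha\delta+\Psi_\alpha\nu$ solve \eqref{ham}.

Suppose now that (i) fails. Then $\nu(t)=e^{\bA(t-t_0)}w$ is in $\LK$ for some
nonzero $w\in\cW$. Start the chain in any regime $j$, and repeat the
construction with this $\nu$, with $\gamma=\lambda=0$ and with $\delta(t_0)=0$.
We obtain a solution of \eqref{ham} with $\Phi=0$ and initial value
$\pi\Psi_jw$. This value lies in $\cL_j$ by Lemma \ref{lem:moment}, so $w_j=0$.
As $j$ was arbitrary, we have a contradiction. This proves (i). Lemma
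\ref{lem:pred} is therefore applicable, and (ii) follows.
\end{proof}

\begin{lemma}\label{lem:viable}
Let $Z=B^H$ with $H\ne\frac12$. If \eqref{ham} has a solution with forcing
\eqref{force}, then $\Ran g$ is contained in a viable subspace.
\end{lemma}

\begin{proof}
We work on $[t_1,\infty)$ with $t_1=t_0+1$. There the functions
$p_j(t)=P(\alpha(t)=j)$ are smooth and positive, and
$\dot p_j=\sum_lq_{lj}p_l$. Define
\[
\bar\theta_j(t)=\frac{E[\chi_j(t)\theta(t)\mid\F_t^Z]}{p_j(t)},\qquad
\mu_j=\pi\bar\theta_j,\qquad\varphi_{jl}=e_l\bar\theta_j-\mu_l .
\]
Then $o_j\bar\theta_j=0$. By independence, $\bar\theta_{\alpha(t)}(t)$ is the
conditional expectation of $\theta(t)$ given $\F_t^Z$ and $\alpha(t)$. So
$\theta'=\theta-\bar\theta_\alpha$ is in $\LK$ on $[t_1,\infty)$, and
$E[\chi_j(t)\theta'(t)\mid\F_t^Z]=0$.

\emph{Step 1: the conditional means.} The process
$Y_j=\chi_j(\zeta-\bar G_jB^H)$ is a semimartingale with drift
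\[
\chi_ja_j\theta+q_{jj}Y_j+\sum_{l\ne j}q_{lj}\chi_l(e_j\theta-\bar G_jB^H).
\]
Its martingale part is square integrable on bounded intervals. Its projection
onto $\mathbb F^Z$ is $p_j(\mu_j-\bar G_jB^H)$. This projection is the integral
of the projected drift plus an $\mathbb F^Z$-martingale, and the latter is an
integral with respect to $V$. Dividing by $p_j$, we find that $\mu_j$ has a
continuous version with
\begin{equation}\label{mu}
d\mu_j=(a_j\bar\theta_j-b_j)\,dt+\bar G_j\,dB^H+\rho_j\,dV,\qquad
b_j=-\sum_{l\ne j}\frac{q_{lj}p_l}{p_j}\varphi_{lj}.
\end{equation}
All integrands are $\mathbb F^Z$-predictable and square integrable on bounded
intervals.

\emph{Step 2: the remainder.} In $\zeta-\mu_\alpha$ the $dB^H$ terms cancel. At
a jump $j\to l$ this process changes by $(e_l-\pi)\theta'+\varphi_{jl}$. Thus
$\theta'$ satisfies the hypotheses of Lemma \ref{lem:moment} with the above
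$b_j$ and $\varphi_{jl}$, with $\sigma_{jk}=c_{jk}\bar\theta_j$, and with
$\rho=\binom0r-\rho_\alpha$. We obtain
\[
c_{jk}\bar\theta_j\in\cL_j,\qquad\varphi_{jl}\in\cL_l\quad(j\to l)
\]
a.e.\ on $\{\alpha=j\}$. These processes are independent of $\alpha$ and
$p_j>0$, so the inclusions hold a.e.\ on all of $[t_1,\infty)\times\Omega$. In
particular $b_j\in\cL_j$. Put $w=([\mu_j]_j)_j$ and
$w'=([a_j\bar\theta_j]_j)_j$. Then $w\leadsto w'$ a.e., and \eqref{mu} becomes
\[
dw=w'\,dt+g\,dB^H+\tilde\rho\,dV
\]
for a suitable $\tilde\rho$.

\emph{Step 3: viability.} Let $\cW$ be the smallest subspace that contains
$w(t,\omega)$ for a.e.\ $(t,\omega)$. Let $\ell$ be a linear functional
vanishing on $\cW$. By continuity $\ell w\equiv0$, so $\ell gB^H$ is a
semimartingale on $[t_1,\infty)$. Its increments from $t_1$ form a multiple of
a scalar fBm, and $H\ne\frac12$. Hence $\ell g=0$. Then $\int\ell w'dt$ is a
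continuous martingale of finite variation, so $\ell w'=0$ a.e. Therefore
$\Ran g\subset\cW$ and $w'\in\cW$ a.e. The subspace
$\{v\in\cW:v\leadsto v'\text{ for some }v'\in\cW\}$ thus contains $w$ a.e. By
minimality it equals $\cW$.
\end{proof}

\begin{theorem}\label{thm:fbsde}
Let Assumption B hold.

\noindent{\rm(i)} For $Z=B^H$ with $H\ne\frac12$, the optimality system is
solvable if and only if
\begin{equation}\label{critH}
\xi\in\cX_i\ \text{a.s.}\qquad\text{and}\qquad\Ran g\subset\cW_* .
\end{equation}
{\rm(ii)} For $Z=B^{1/2}$, it is solvable if and only if
\begin{equation}\label{critB}
\xi\in\cX_i\ \text{a.s.}\qquad\text{and}\qquad
\Ran G_j\subset\cX_j\ \text{for all }j .
\end{equation}
{\rm(iii)} For every noise $Z$, condition \eqref{critH} gives a solution of the
form \eqref{law}, with $(\bA,\Psi)$ a realization of $\cW_*$ and $\nu$ given by
\eqref{pred}.
\end{theorem}

\begin{proof}
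We begin with (iii), which contains the sufficiency in (i). We have
$\cW_*\subset\cW_0$ and $\cX_j\times\R^n=\cL_j+(\{0\}\times\R^n)$. Hence the
maps $\iota_j$ of Lemma \ref{lem:lift} can be chosen with values in
$\{0\}\times\R^n$. Choose a linear map $L:\cX_i\to\R^n$ whose graph lies in
$\cL_i$, and put $\zeta_0=(\xi,L\xi)+\iota_i\nu(t_0)$. Lemma \ref{lem:lift}
gives a solution of \eqref{ham} with $x(t_0)=\xi$ in which $d\fm$ acts only on
$y$. This solves the optimality system.

For necessity in (i), let $\theta$ solve \eqref{ham} with forcing \eqref{force}
and $x(t_0)=\xi$. By Lemma \ref{lem:viable}, some viable $\cW$ contains
$\Ran g$. Choose a realization $(\bA,\Psi)$. Let $\theta^0$ be the solution
from Lemma \ref{lem:lift} with $\iota_j=\pi\Psi_j$ and
$\zeta_0=\pi\Psi_i\nu(t_0)$. By \eqref{Xi}, the difference $\theta-\theta^0$
solves \eqref{ham} with
\[
d\Phi=\Big(\tbinom0r+\pi\Psi_\alpha\Xi(t)\Big)dV .
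\]
Lemma \ref{lem:moment} shows that $[\zeta(t_0)]_i=\nu_i(t_0)$ and that this
integrand has range in $\cL_\alpha$ a.e. Each regime has positive probability
at each $t>t_0$, and $\Xi$ is deterministic. Therefore
$\Ran\Xi(t)\subset\cW_0$ for a.e.\ $t>t_0$.

Apply Lemma \ref{lem:kernel} to $\phi(s)=\ell\bA e^{-\bA s}gv$, where
$v\in\R^{d_0}$ and $\ell$ is a functional vanishing on $\cW_0$. It follows that
\[
\cW'=\operatorname{span}\{\bA e^{-\bA s}gv:\ s\ge0,\ v\in\R^{d_0}\}\subset\cW_0 .
\]
Differentiation in $s$ shows that $\cW'$ is $\bA$-invariant. So it is viable,
and $\cW'\subset\cW_*$. Integration in $s$ shows that $\Ran g\subset\cW'$. By
\eqref{pred} we also have $\nu(t_0)\in\cW'\subset\cW_0$. Together with
$[\zeta(t_0)]_i=\nu_i(t_0)$, this gives $\xi\in\cX_i$ a.s.

For (ii), the forcing \eqref{force} is $\binom{G_\alpha}r dV$, so Lemma
\ref{lem:moment} gives \eqref{critB}. Conversely, under \eqref{critB} choose
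matrices $r_j$ such that $\gamma_j=\binom{G_j}{r_j}$ has range in $\cL_j$. Let
$\zeta$ solve \eqref{delta} from $(\xi,L\xi)$, with the coefficients of Lemma
\ref{lem:feedback} and with $\gamma_\alpha dZ$ as the only forcing. Then
$\theta=F_\alpha\zeta$ solves the optimality system.
\end{proof}

\section{Stochastic LQ problems}

\noindent\textbf{Problem (LQ).} Given $(t_0,\xi,i)$, decide whether
\eqref{state}--\eqref{cost} has a saddle point, and find one if it does.

\medskip
The convexity--concavity condition is
\begin{equation}\label{cc}
J^0(u_1,0)\ge0\ge J^0(0,u_2)\qquad\text{for all }u_1,u_2\in\LK .
\end{equation}
Put $\mathcal J=\diag(I_{m_1},-I_{m_2})$.

\subsection{Random coefficients}

The following theorem replaces \cite[Theorem 6.1]{LFL}. Given Theorem
\ref{thm:bsde}, the proof follows the Hilbert space method of \cite{MY,SY14}
and the regularization of \cite{SWW}.

\begin{theorem}\label{thm:var}
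Let Assumption A hold.

\noindent{\rm(i)} A control $u$ is a saddle point if and only if \eqref{cc}
holds and the solution of \eqref{bsde} with $h=Qx+S^Tu$ satisfies \eqref{stat}.

\noindent{\rm(ii)} If $J^0(u_1,0)\ge\varepsilon\|u_1\|^2$ and
$J^0(0,u_2)\le-\varepsilon\|u_2\|^2$ for some $\varepsilon>0$ and all
$u_1,u_2$, then there is exactly one saddle point.

\noindent{\rm(iii)} Under \eqref{cc}, let $u^\varepsilon$ be the saddle point
for the weight $R+\varepsilon\mathcal J$. The original game has a saddle point
if and only if $\sup_{\varepsilon>0}\|u^\varepsilon\|<\infty$.
\end{theorem}

\begin{proof}
Let $\nabla J(u)$ be the left side of \eqref{stat}. The states for $u+v$ and
$u$ differ by $x^{Bv,Dv}$. So \eqref{dual} gives
\[
J(u+v)=J(u)+\ip{\nabla J(u)}v+J^0(v).
\]
Taking all real multiples of $v=(v_1,0)$ and of $v=(0,v_2)$ proves (i).

Write $J^0(v)=\frac12\ip{\mathcal Hv}v$ with $\mathcal H$ bounded and
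self-adjoint. Then \eqref{stat} reads $\mathcal Tu=\psi$, where
$\mathcal T=\mathcal J\mathcal H$ and $\psi=-\mathcal J\nabla J(0)$. Moreover
$\ip{\mathcal Tv}v=2J^0(v_1,0)-2J^0(0,v_2)$. Part (ii) now follows from the
Lax--Milgram theorem.

In (iii) we have $(\mathcal T+\varepsilon)u^\varepsilon=\psi$. If the family is
bounded, a weak limit point as $\varepsilon\to0$ solves $\mathcal Tu=\psi$.
Conversely, if $\mathcal Tu=\psi$, then
\[
\varepsilon\ip{u^\varepsilon}{u^\varepsilon-u}
=-\ip{\mathcal T(u^\varepsilon-u)}{u^\varepsilon-u}\le0,
\]
so $\|u^\varepsilon\|\le\|u\|$.
\end{proof}

\subsection{Existence at a given initial state}

Let Assumption B hold. For a tuple $P=(P_j)$ of symmetric matrices, put
\begin{gather*}
\cQ_j=2KP_j+P_jA_j+A_j^TP_j+\sum_kC_{jk}^TP_jC_{jk}+\sum_lq_{jl}P_l+Q_j,\\
\cS_j=B_j^TP_j+\sum_kD_{jk}^TP_jC_{jk}+S_j,\qquad
\cR_j=R_j+\sum_kD_{jk}^TP_jD_{jk},\qquad
\Pi_j(P)=\begin{pmatrix}\cQ_j&\cS_j^T\\ \cS_j&\cR_j\end{pmatrix}.
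\end{gather*}
Let $\Pi^1_j(P)$ and $\Pi_j^2(P)$ be the principal submatrices belonging to
$(x,u_1)$ and $(x,u_2)$. The next lemma is a version of the classical
dissipation inequality \cite{Wil,ARZ}. It shows in particular that \eqref{cc}
does not depend on the noise.

\begin{lemma}\label{lem:lmi}
Under Assumption B, condition \eqref{cc} holds if and only if for every
$\varepsilon>0$ there are symmetric tuples $P,P'$ with
\begin{equation}\label{lmi}
\Pi_j^1(P)+\diag(0,\varepsilon I)\ge0,\qquad
\Pi_j^2(P')-\diag(0,\varepsilon I)\le0\qquad(j\in\mathbb S).
\end{equation}
\end{lemma}

\begin{proof}
For $\xi=0$ and $G=0$, It\^o's formula for $e^{2Kt}\langle P_\alpha x,x\rangle$
gives $2J^0(u)=\ip{\Pi_\alpha(P)\binom xu}{\binom xu}$. So \eqref{lmi} implies
\eqref{cc} on letting $\varepsilon\to0$.

For the converse, by symmetry we treat Player 1 only. Consider the problem with
$G=0$ and $u_2=0$, started at time $0$ in regime $j$, with controls adapted to
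$(W,\alpha)$. Its cost from the zero state is nonnegative. Indeed, any control
for it can be shifted in time and used in \eqref{cc} from time $t_0+1$ on the
event $\{\alpha(t_0+1)=j\}$, which has positive probability.

Add $\varepsilon|u_1|^2$ to the bracket in \eqref{cost}. The cost becomes
uniformly convex. Its minimizer is thus linear in the initial state $x_0$, and
its minimum has the form $\frac12\langle P_jx_0,x_0\rangle$. Compare the
minimum with the control that equals a constant $v$ on $[0,\tau]$ and is
optimal from $(x(\tau),\alpha(\tau))$ afterwards. By It\^o's formula,
\[
E\int_0^\tau e^{2Kt}\Big[\Big\langle\Pi^1_\alpha(P)\tbinom xv,\tbinom xv
\Big\rangle+\varepsilon|v|^2\Big]dt\ge0 .
\]
Divide by $\tau$ and let $\tau\to0$. Since $x_0$, $v$ and $j$ are arbitrary,
the first inequality in \eqref{lmi} follows.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption B hold and let $\xi\in L^2(\F_{t_0};\R^n)$. Define $\cX_j$ by
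\eqref{cone} and $\cW_*$ by \eqref{alg}.

\noindent{\rm(i)} Let $Z=B^H$ with $H\in(0,1)\setminus\{\frac12\}$. A saddle
point exists if and only if
\[
\text{\eqref{lmi} is feasible for every }\varepsilon>0,\qquad
\xi\in\cX_i\ \text{a.s.},\qquad\Ran g\subset\cW_* .
\]
{\rm(ii)} For $H=\frac12$ the same holds with the last condition replaced by
$\Ran G_j\subset\cX_j$ for all $j$, that is, by $\Ran g\subset\cW_0$.

\noindent{\rm(iii)} For every noise $Z$, the conditions in {\rm(i)} imply that
the $u$-component of the solution \eqref{law} in Theorem
\ref{thm:fbsde}{\rm(iii)} is a saddle point.

\noindent{\rm(iv)} For deterministic $\xi$, the following are equivalent: a
saddle point exists for one $H\ne\frac12$; a saddle point exists for every
$H\in(0,1)$; a saddle point exists for every noise.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sde} and Theorem \ref{thm:var}(i), a saddle point exists
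exactly when \eqref{cc} holds and the optimality system is solvable. Parts
(i)--(iii) now follow from Lemma \ref{lem:lmi} and Theorem \ref{thm:fbsde}. The
conditions in (i) do not involve $Z$, so (i) and (iii) give (iv).
\end{proof}

\noindent\textit{Remark}: The saddle point \eqref{law} is a regime-dependent
linear function of $x$, $y$ and the prediction $\nu$, and $y$ is computed
forward in time. For deterministic $\xi$, the conditions in (i) and (ii) are
first-order statements about finitely many real numbers. By the
Tarski--Seidenberg theorem, existence is therefore decidable for rational data
satisfying Assumption B.

\subsection{Existence at all initial states}

A \emph{stabilizing Riccati pair} is a symmetric tuple $P$ together with
matrices $\Theta_j\in\R^{m\times n}$ such that
\begin{equation}\label{ric}
\cS_j+\cR_j\Theta_j=0,\qquad\cQ_j+\cS_j^T\Theta_j=0\qquad(j\in\mathbb S),
\end{equation}
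and such that $(A_j+B_j\Theta_j,\ C_{jk}+D_{jk}\Theta_j)$ satisfies Assumption
B(ii). These are the constrained coupled Riccati equations used in \cite{WLXZ};
compare \cite{LSY,SY18,WLZ}. Given such a pair, define $\cA$ on $(\R^n)^{m_0}$
and $\Gamma:\R^{d_0}\to(\R^n)^{m_0}$ by
\[
(\cA\eta)_j=\big(2KI+(A_j+B_j\Theta_j)^T\big)\eta_j+\sum_lq_{jl}\eta_l,\qquad
(\Gamma v)_j=P_jG_jv .
\]

\begin{corollary}\label{cor:ric}
Let Assumption B hold and let $Z=B^H$. A saddle point exists for every initial
regime and every $\xi\in\R^n$ if and only if \eqref{cc} holds, there is a
stabilizing Riccati pair, and, when $H\ne\frac12$,
\begin{equation}\label{rank}
\Ran B_j^T(\cA^p\Gamma)_j\subset\Ran\cR_j\qquad(j\in\mathbb S,\ 0\le p<nm_0).
\end{equation}
In that case the saddle points are exactly the $u\in\LK$ such that
\begin{equation}\label{all}
\cR_\alpha(u-\Theta_\alpha x)+B_\alpha^T\eta_\alpha=0,\qquad
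\eta(t)=-\int_0^\infty\cA e^{\cA r}\Gamma\,
E\big[B^H(t+r)-B^H(t)\mid\F^Z_t\big]\,dr .
\end{equation}
The saddle point started in regime $i$ is unique if and only if all $\cR_j$ are
invertible.
\end{corollary}

\begin{proof}
\emph{Step 1: the spaces $\cL_j$ are graphs.} Suppose saddle points exist from
$(\xi,j)$ and $(0,j)$. Lemma \ref{lem:moment}, applied to the difference of the
two solutions of \eqref{ham}, gives $\xi\in\cX_j$. So existence at all initial
data forces $\cX_j=\R^n$ for all $j$.

Let $\theta,\theta'$ solve \eqref{ham} with $\Phi=0$ from
$(x_0,y_0),(x_0',y_0')\in\cL_j$. It\^o's formula and the constraint give
\[
e^{2Kt_0}\langle x_0,y_0'\rangle=\ip x{Qx'+S^Tu'}+\ip u{Sx'+Ru'} .
\]
The right side is symmetric in $\theta,\theta'$, so
$\langle x_0,y_0'\rangle=\langle x_0',y_0\rangle$. If $\cX_j=\R^n$, it follows
that $\cL_j$ is the graph of a symmetric matrix $P_j$.

\emph{Step 2: the Riccati equations.} Let $P$ be any symmetric tuple. If
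$\theta\in\mathbb E$ satisfies
\begin{equation}\label{subst}
y=P_jx+\eta_j,\quad z_k=P_j(C_{jk}x+D_{jk}u),\quad
f_l=(P_l-P_j)x+\eta_l-\eta_j\quad(j\to l),
\end{equation}
then substitution gives
\begin{equation}\label{ident}
\begin{aligned}
o_j\theta&=\cS_jx+\cR_ju+B_j^T\eta_j,\\
(-P_j\ \ I)\,a_j\theta&=-\Big[\cQ_jx+\cS_j^Tu+(2KI+A_j^T)\eta_j
+\sum_lq_{jl}\eta_l\Big].
\end{aligned}
\end{equation}
Suppose each $\cL_j$ is the graph of $P_j$. Let $\Theta_jx$ be the
$u$-component of $F_j(x,P_jx)$. By Lemma \ref{lem:feedback}, the vector
$F_j(x,P_jx)$ satisfies \eqref{subst} with $\eta=0$, and both left sides in
\eqref{ident} vanish. So $(P,\Theta)$ solves \eqref{ric}, and it is stabilizing
by the same lemma.

Conversely, take a stabilizing pair. Then $u=\Theta_\alpha x$ and \eqref{subst}
with $\eta=0$ define solutions of \eqref{ham} with $\Phi=0$ from every
$(x,P_jx)$. Hence $\cX_j=\R^n$, and by Step 1, $\cL_j$ is the graph of $P_j$.

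\emph{Step 3: the rank condition.} Identify $[(x,y)]_j$ with $y-P_jx$. Then
$\cW_0=\mathcal Y$ and $g=-\Gamma$. For $w=\eta$, the first, fourth and fifth
conditions in \eqref{rel} are exactly \eqref{subst}. By \eqref{ric},
\begin{equation}\label{factor}
\cS_jx+\cR_ju=\cR_j(u-\Theta_jx),\qquad
\cQ_jx+\cS_j^Tu=-\Theta_j^T(\cS_jx+\cR_ju).
\end{equation}
So \eqref{ident} shows that $\eta\leadsto\eta'$ if and only if
$\eta'=-\cA\eta$ and $B_j^T\eta_j\in\Ran\cR_j$ for all $j$. By the
Cayley--Hamilton theorem, $\Ran g\subset\cW_*$ is equivalent to \eqref{rank}.
Theorem \ref{thm:main} now gives the first assertion, since its sufficiency
part holds from any initial regime.

\emph{Step 4: all saddle points.} For $H\ne\frac12$ we have $\bA=-\cA$ on
$\cW_*$, so \eqref{pred} is the process $\eta$ in \eqref{all}. For $H=\frac12$
we have $\eta=0$. In both cases the solution built in Theorem \ref{thm:fbsde}
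satisfies \eqref{subst}, and hence \eqref{all}.

Let $(x',u')$ be the difference between another state--control pair and this
one. If the other control is a saddle point, Lemma \ref{lem:moment} at every
$t_1$ gives $y'=P_\alpha x'$. Comparing the $dW_k$ terms and using \eqref{stat}
gives $\cR_\alpha(u'-\Theta_\alpha x')=0$. Conversely, if this equation holds,
then \eqref{ident} and \eqref{factor} show that \eqref{subst} with $\eta=0$
solves \eqref{ham} with $\Phi=0$. The other control is then a saddle point.
This proves \eqref{all}.

If all $\cR_j$ are invertible, then $u'=\Theta_\alpha x'$ and $x'(t_0)=0$, so
$u'=0$. If $\cR_jv=0$ with $v\ne0$, the choice $u'=\Theta_\alpha x'+\chi_jv$ is
in $\LK$ by Lemma \ref{lem:sde} and gives a second saddle point.
\end{proof}

In the following examples there is one regime, $t_0=0$, $K=-\frac12$ and
$C_k=D_k=0$.

\medskip\noindent\textbf{Example 1} (the adjoint equation of \cite{LFL}).
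Let $H\ne\frac12$ and
\[
dx=(u_1+\tfrac14u_2)\,dt+dB^H,\qquad Q=1,\quad S=0,\quad R=\diag(1,-1).
\]
When $\xi=0$, $G=0$ and $u_1=0$, Young's convolution inequality gives
$\|x\|\le\frac12\|u_2\|$. So \eqref{cc} holds. Let $P>0$ solve
$1-P-\frac{15}{16}P^2=0$, and put $\Theta=(-P,P/4)^T$. This is a stabilizing
Riccati pair. For $u=\Theta x$, the process $y=Px$ satisfies \eqref{stat} and
\[
dy=-(2Ky+x)\,dt+P\,dB^H ,
\]
which is the adjoint equation of \cite{LFL}. However, $\eta$ in \eqref{all} is
not zero, since otherwise Lemma \ref{lem:pred} would make $B^H$ a martingale.
By Corollary \ref{cor:ric}, $u=\Theta x$ is not a saddle point.

\medskip\noindent\textbf{Example 2} ($H=\frac12$ is exceptional). Let
\[
dx_1=u_1\,dt-dB^H,\qquad dx_2=x_1\,dt+dB^H,
\]
with $Q=\diag(1,2)$, $S=0$ and $R=\diag(0,-1)$. Condition \eqref{cc} is clear.
The constraint is $y_1=u_2=0$. The means of an unforced solution satisfy
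\[
0=\dot y_1=-y_2-x_1,\qquad\dot x_2=-y_2,\qquad\dot y_2=y_2-2x_2 .
\]
The eigenvalues of the last two equations are $-1$ and $2$, and only the first
gives solutions in $\LK$. Hence $\cL$ is spanned by
$(x_1,x_2,y_1,y_2)=(-1,1,0,1)$, and $\cX=\{x_1+x_2=0\}$. In particular there is
no stabilizing Riccati pair. Since $G=(-1,1)^T\in\cX$, for $H=\frac12$ a saddle
point exists exactly when $\xi_1+\xi_2=0$.

The functionals $y_1$ and $x_1+y_2$ vanish on $\cL$, so they are defined on
$\mathcal Y$. On a viable subspace $y_1$ vanishes by the constraint. Its drift
$y_1-y_2-x_1$ must then vanish too, so $x_1+y_2=0$ there. But $x_1+y_2=-1$ at
$\bar G=(-1,1,0,0)^T$. Thus for $H\ne\frac12$ there is no saddle point at any
initial state.

\medskip\noindent\textbf{Example 3} (time-homogeneity is needed).
Fix $H_0\in(0,1)$ and put $\varrho(t)=\min(t,1)^{H_0+1/2}$. Let $dx=dB^H$ and
$\xi=0$, and let the bracket in \eqref{cost} be
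$2xu_1+\varrho(t)u_1^2-u_2^2$. Assumption A and \eqref{cc} hold. Condition
\eqref{stat} says that $u_1=-B^H/\varrho$ and $u_2=0$. This control is in $\LK$
exactly when $\int_0^1t^{2H-2H_0-1}dt<\infty$. So a saddle point exists if and
only if $H>H_0$.

\section{Conclusion}

For discounted, stable games whose coefficients depend only on the regime, the
existence of an open-loop saddle point at a given initial state is decided by
linear matrix inequalities and a finite subspace recursion. The answer is the
same for every Hurst index other than $\frac12$. When it is positive, one
formula gives a saddle point for every independent continuous noise with
polynomially bounded second moments. For general random coefficients we obtain
only the variational statements of Theorem \ref{thm:var}, and Example 3 shows
that no criterion independent of $H$ is possible there. We have not treated
fractional noise whose intensity depends on the state or the controls, or
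systems that are only stabilizable.

\end{document}
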